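# Sharp Lower Bounds for the Identifiability of Complete Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete dictionary learning asks for a factorization $M=DB$ in which $D$ is an invertible $r\times r$ matrix and each column of $B$ has at most $k=r-\ell$ nonzero entries. Cohen and Gillis proved that the factorization is unique when each hyperplane spanned by columns of $D$ carries more than $r(r-2)/\ell$ samples of spark $r$, which amounts to about $r^3/\ell^2$ samples. They asked whether this is tight for intermediate values such as $\ell=\sqrt r$. We show that it is tight up to a factor $1+o(1)$ for all $\ell<r/2$, and exactly tight if moreover $r$ is a prime power and $\ell$ divides $r$. For $\ell<r/4$ this remains true with nonnegative factors. We then determine the cost of weakening the spark hypothesis. For spark at least $r-\delta$, with $\delta$ fixed, the smallest subset of an identifiable data set that determines $D$ has worst-case size $\Theta(r^{3+\delta}/\ell^{2+\delta})$. With no spark hypothesis and $k\ge3$, this size is $(2r/k)^{\Theta(k)}$, and it equals $\binom{2r-1}{r}-1$ when $k=r-1$.

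## 1 Introduction

Dictionary learning writes each data point as a combination of a few atoms taken from an unknown basis. The atoms can be interpreted only if the data determine them. Early deterministic guarantees of uniqueness required at least $\binom rk$ samples [2, 11]. For complete dictionaries, Cohen and Gillis [5] replaced this term with a polynomial one, of order $r^3/\ell^2$, under a general position (spark) condition on the data.

This paper studies how far their result can be improved, either by using fewer samples or by relaxing the spark condition. We show that the sample count is optimal, and that each unit of spark given up multiplies it by a factor of order $r/\ell$.

Section 2 recalls the model and previous work. Section 3 contains three results.

Theorem 1 answers the tightness question of [5, Section 3.2.1]. Almost every pair of dictionaries shares a data set that lies just below the Cohen–Gillis threshold on every hyperplane of both.

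Theorem 2, our main result, is a lower bound that applies to every possible uniqueness criterion. For fixed $\delta$ and $\ell\le r/(200(\delta+2))$, it gives identifiable data of spark at least $r-\delta$ with $\Omega(r^{3+\delta}/\ell^{2+\delta})$ samples, such that deleting any one of these samples destroys uniqueness. It also gives a matching upper bound. For larger $\ell$, the upper bound is $O(r)$, which matches the trivial lower bound $r$.

Theorem 3 removes the spark condition, and a combinatorial term reappears. For a fixed proportion of zeros, where the count in [5] is linear in $r$, exponentially many samples can then be necessary.

## Notations

We write $[n]=\{1,\dots,n\}$, and $\|x\|_0$ for the number of nonzero entries of $x$. The spark of a matrix is the smallest size of a linearly dependent family of its columns. A matrix is identified with the family of its columns. All hyperplanes contain the origin.

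For a sum $Y$ of independent Bernoulli variables, we use the Chernoff bounds
$$
\Pr(Y\ge y)\le e^{y-\mu}(\mu/y)^y\quad(y\ge\mu\ge \mathbb EY),\qquad
\Pr\big(Y\le(1-\eta)\mathbb EY\big)\le e^{-\eta^2\mathbb EY/2}\quad(0<\eta<1).
$$

## 2 Model, previous results and geometric intuition

### 2.1 Identifiability and identifying subsets

Fix $1\le k<r$ and let $\ell=r-k$. A *dictionary* is an invertible real $r\times r$ matrix, taken up to permutation and scaling of its columns, the *atoms*. The undercomplete model of [5], called low-rank sparse component analysis (LRSCA), reduces to this case by working in the span of the data.

The *hyperplanes* of $D$ are the spans of all its atoms but one. Specifying a dictionary is the same as specifying $r$ hyperplanes with intersection $\{0\}$.

**Definition 1.** A dictionary $D$ *fits* a point $x$ if $\|D^{-1}x\|_0\le k$, that is, if $x$ lies on at least $\ell$ hyperplanes of $D$. A data set $M$ *identifies* $D$ if $D$ is the only dictionary that fits all its points. In that case, $\nu(M)$ is the smallest size of a subset of $M$ that identifies $D$. A point of $M$ is *indispensable* if the other points do not identify $D$.

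The number of indispensable points is a lower bound on $\nu(M)$.

An identifying set spans $\mathbb R^r$. Indeed, suppose it lies in a hyperplane $H$. Choose an atom $d\notin H$ and a vector $v\in H$ such that $d+v$ is parallel to no atom. The linear map that fixes $H$ pointwise and sends $d$ to $d+v$ produces a second dictionary fitting the data. Hence $\nu(M)\ge r$, and identification agrees with essential uniqueness as defined in [5].

**Definition 2.** Let $0\le\delta\le r-3$ be an integer. A data set fitted by $D$ is *$\delta$-spread* if no hyperplane of $D$ contains a linearly dependent family of fewer than $r-\delta$ data points.

In particular, $M$ is $\delta$-spread whenever $\operatorname{spark}(M)\ge r-\delta$.

### 2.2 State-of-the-art results

Theorem 1 of [5] states that $M=DB$ identifies $D$ if every hyperplane of $D$ contains a family of data points with spark $r$ and size at least
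$$
\left\lfloor \frac{r(r-2)}{\ell}\right\rfloor+1. \tag{1}
$$
Counting each point on $\ell$ hyperplanes gives the total of about $r^3/\ell^2$.

Cohen and Gillis show that (1) is sharp for $\ell=1$, and they give a sequential refinement. They also note that the total has the right order when $\ell$ is proportional to $r$. They leave the intermediate range open, singling out $\ell=\sqrt r$. Finally, they observe that nonnegativity lowers the threshold for $r=3$, and ask about higher dimensions. Nonnegativity is discussed further in [6].

Other uniqueness results concern random coefficients [14], noise and overcomplete dictionaries [10], simplex-structured coefficients [1], or volume minimization [12]. We know of no earlier answer to the tightness question, and of no bound on $\nu(M)$ as a function of the spark. The quantity $\nu$ is a relative of the teaching and Helly numbers of learning theory [3].

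The closest geometric work is by Dao, Dhar, Łaba and Lund [7], on minimal point sets that cannot be covered by a given number of flats. Our two upper bounds adapt their inductive and polynomial arguments. Their problem involves no multiple coverings, uniqueness or spark conditions.

We also borrow four tools:

- Hall's condition for prescribed zeros in generator matrices of MDS codes [8];
- the squared polynomials that show cyclic polytopes to be neighborly [9];
- the interpolation lattices of Chung and Yao [4];
- the idea of joining selection gadgets by a complete multipartite family of constraints, familiar from dense minimal unsatisfiable formulas [13].

### 2.3 An example

**Example 1 (nine indispensable points in dimension 3).** Let $r=3$ and $\ell=1$, and view hyperplanes as projective lines. Five lines $H_1,\dots,H_5$ in general position meet in ten points. Discard $H_4\cap H_5$. Each of $H_1,H_2,H_3$ carries four of the remaining points, so by (1) these nine points identify the triangle $H_1H_2H_3$. If another point $H_i\cap H_j$ is deleted, the three lines other than $H_i$ and $H_j$ also fit the data.

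Our main construction follows this example. It uses slightly more than $r$ hyperplanes, so that there are many candidate dictionaries. Each wrong candidate is then excluded by a batch of samples that is just large enough.

## 3 Lower bounds for LRSCA

Section 3.1 reduces the spark condition to a counting condition on sets. Sections 3.2 to 3.4 prove the three theorems.

### 3.1 Definitions and properties

A *pattern* is a family $Z_1,\dots,Z_n$ of subsets of $[N]$, with repetitions allowed, where $N\ge r$ and $|Z_i|\le r-1$. Elements of $[N]$ are called *labels*. The *degree* $\deg(T)$ of a set $T$ of labels is the number of indices $i$ with $T\subseteq Z_i$.

To *realize* a pattern, choose $h_1,\dots,h_N\in\mathbb R^r$, any $r$ of which are independent, and $\xi_1,\dots,\xi_n\in\mathbb R^r$. Put $H_j=h_j^\perp$, and let $m_i$ be the orthogonal projection of $\xi_i$ onto $\bigcap_{j\in Z_i}H_j$.

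**Lemma 1.** *For almost every choice of $(h,\xi)$, the following hold.*

1. *$m_i\in H_j$ if and only if $j\in Z_i$.*
2. *The points $(m_i)_{i\in P}$ are independent for every $P\subseteq[n]$ such that*
$$
|Q|+\Big|\bigcap_{i\in Q}Z_i\Big|\le r\qquad\text{for all nonempty }Q\subseteq P. \tag{2}
$$

*Proof.* If $j\notin Z_i$, then $h_j$ is not in the span of the at most $r-1$ normals indexed by $Z_i$. This gives the first claim.

For the second, (2) implies $|P|\le r$. Adding empty sets preserves (2) until $|P|=r$, so we may assume $P=[r]$. Take an $r\times N$ matrix whose $(i,j)$ entry is zero if $j\in Z_i$ and generic otherwise. Among any $r$ columns, the rows in $Q$ have nonzero entries in at least $r-|\bigcap_{i\in Q}Z_i|\ge|Q|$ columns. By Hall's marriage theorem, every $r\times r$ minor is nonzero.

Use the columns of this matrix as the $h_j$, and the unit vectors as $\xi_1,\dots,\xi_r$. Then $m_i=\xi_i$ for $i\in P$. The Gram determinant of $(m_i)_{i\in P}$ is therefore a rational function of $(h,\xi)$ that is not identically zero, so it is nonzero almost everywhere. ∎

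We call a realization *generic* if it has the two properties of Lemma 1.

**Definition 3.** For $2\le a\le r$, a pattern is *$a$-thin* if $\deg(T)\le r-|T|$ whenever $a\le|T|\le r$.

**Corollary 1.** *In a generic realization of an $a$-thin pattern, any $r-a+1$ or fewer points are independent. If $a=2$, every hyperplane other than $H_1,\dots,H_N$ contains at most $r-1$ points.*

*Proof.* Let $1\le|Q|\le r-a+1$ and $T=\bigcap_{i\in Q}Z_i$. The inequality $|Q|+|T|\le r$ is immediate if $|T|<a$, and follows from thinness otherwise. Lemma 1 gives the first claim.

Now let $a=2$, and suppose a hyperplane $H$ contains $r$ points. They are dependent, so (2) fails. It can fail only for the whole family, which therefore has a common label $j$. Any $r-1$ of these points are independent, so $H=H_j$. ∎

### 3.2 Tightness of the Cohen–Gillis threshold

The next theorem extends the construction in [5, Algorithm 1] from $\ell=1$ to every $\ell<r/2$. This is the whole range in which two generic dictionaries fit a common nonzero point.

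**Theorem 1.** *Let $1\le\ell<r/2$. In each of the cases below, almost every pair of dictionaries admits a matrix*
$$
M=D^{(1)}B^{(1)}=D^{(2)}B^{(2)}\in\mathbb R^{r\times n}
$$
*of rank $r$ and spark $r$, with exactly $\ell$ zeros in each column of $B^{(1)}$ and $B^{(2)}$, and with the stated counts.*

*(a) If $\ell=1$, or if $r$ is a prime power and $\ell$ divides $r$, then $n=r^2(r-2)/\ell^2$ and each of the $2r$ hyperplanes contains exactly $r(r-2)/\ell$ columns.*

*(b) If $0<\varepsilon\le1/4$ and $r\ge r_0(\varepsilon)$, then $n=\lfloor(1-\varepsilon)r^3/\ell^2\rfloor$ and each of the $2r$ hyperplanes contains at least $(1-2\varepsilon)r^2/\ell$ columns.*

*If $\ell<r/4$, both cases have examples in which all four factors are nonnegative and the two dictionaries share no hyperplane.*

*Proof.* Take $2r$ labels, split into two sides of size $r$. It suffices to find a $2$-thin pattern of the stated size and label degrees in which each set has $\ell$ labels on each side.

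Indeed, take a generic realization. Let the normals of the first side be the rows of $(D^{(1)})^{-1}$, and those of the second side the rows of $(D^{(2)})^{-1}$. Lemma 1 gives the zeros of $B^{(1)}$ and $B^{(2)}$. Each hyperplane contains at least $r$ points, so Corollary 1 gives rank $r$ and spark $r$. By Fubini's theorem, this works for almost every pair of dictionaries.

*Case (a).* For $\ell=1$, take $r-2$ copies of each pair with one label on each side, as in [5].

Otherwise put $q=r/\ell\ge3$ and identify each side with the field $\mathbb F_r$. Fix an additive subgroup $W$ of order $\ell$ and a set $U$ of $r-2$ nonzero elements. For each $u\in U$ and each ordered pair $(C,C')$ of cosets of $W$, take the set consisting of $u^{-1}C$ on the first side and $u^{-1}C'$ on the second. There are $(r-2)q^2$ sets, and each label has degree $(r-2)q$.

Let $T$ have $|T|\ge2$ and positive degree. Its parts $T_1,T_2$ on the two sides have size at most $\ell$. If $|T_1|=|T_2|=1$, then $\deg(T)=r-2$. Otherwise we may assume $|T_1|\ge2$. Put
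$$
A=\{u\in\mathbb F_r:\ u(x-y)\in W\text{ for all }x,y\in T_1\}.
$$
For any distinct $x,y\in T_1$, this is a subgroup of $(x-y)^{-1}W$, so $|A|=\ell$ or $|A|\le\ell/2$. Only nonzero $u\in A$ contribute to $\deg(T)$. There are three possibilities.

- If $T_2\neq\emptyset$, then $u$ determines both cosets. Hence $\deg(T)\le\ell-1\le r-2\ell\le r-|T|$.
- If $T_2=\emptyset$ and $|A|\le\ell/2$, then $\deg(T)\le q\ell/2=r/2\le r-|T|$.
- If $T_2=\emptyset$ and $|A|=\ell$, then $A=(x-y)^{-1}W$ for all distinct $x,y\in T_1$. For any $u\notin A$, the elements of $uT_1$ therefore lie in distinct cosets of $W$. Hence $|T|\le q$, and $\deg(T)\le q(\ell-1)=r-q\le r-|T|$.

The pattern is thus $2$-thin.

*Case (b).* Choose the $n$ sets independently, each by taking independent uniform $\ell$-subsets of the two sides. With $\alpha=\ell/r<1/2$, each set contains a given $T$ with probability at most $\alpha^{|T|}$.

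A label has expected degree $n\alpha\ge(1-\varepsilon)r^2/\ell-1$, and a pair has expected degree at most $(1-\varepsilon)r$. By the Chernoff and union bounds, with probability $1-o(1)$ uniformly in $\ell$, all labels have the required degree and all pairs have degree at most $(1-\varepsilon/2)r$. This gives $\deg(T)\le r-|T|$ for $2\le|T|\le\varepsilon r/2$.

Now let $\varepsilon r/2<b\le2\ell$ and $s=r-b+1\ge2$. The probability that some $b$-set has degree at least $s$ is at most
$$
4^r(n\alpha^b)^s\le 2^{\,2r-s(b-\log_2(4r))}.
$$
The function $(r-b+1)(b-\log_2(4r))$ is concave in $b$. For large $r$, it exceeds $5r/2$ at both ends of $[\varepsilon r/2,\ r-2]$. The values $b\le r-2$ therefore contribute at most $r2^{-r/2}$ in total.

The only remaining value is $b=2\ell=r-1$, where a violation means that two sets coincide. This has probability at most $n^2\binom r\ell^{-2}=o(1)$. A suitable pattern therefore exists.

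*Nonnegativity.* Let the two sides be the odd and the even integers in $[2r]$, and put $h_j=(1,j,\dots,j^{r-1})^T$. Let $\xi_i$ be the coefficient vector of $\prod_{j\in Z_i}(z-j)^2$, which has degree $4\ell\le r-1$. Then $m_i=\xi_i$, and $h_j^Tm_i>0$ for $j\notin Z_i$.

Finite differences of order $2r-1$ annihilate polynomials of degree less than $r$, so
$$
c:=\sum_{j\text{ odd}}\binom{2r-1}{j-1}h_j=\sum_{j\text{ even}}\binom{2r-1}{j-1}h_j.
$$
Thus $c^TD^{(1)}$ and $c^TD^{(2)}$ have positive entries. All these strict inequalities survive a small perturbation of $(h,\xi)$ to a generic realization, for which $B^{(1)},B^{(2)}\ge0$. Finally, multiply $M$, $D^{(1)}$ and $D^{(2)}$ on the left by an invertible matrix whose rows are sufficiently close to $c^T$. This makes both dictionaries positive. ∎

For example, if $\ell=\sqrt r\ge3$ is a prime power, we obtain $r(r-2)$ samples with two decompositions that share no hyperplane. Every hyperplane of both is exactly one sample short of (1).

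### 3.3 Main result: the cost of a smaller spark

Theorem 1 shows that one sufficient condition is sharp. We now bound the number of samples that any argument must use, even when it can choose them from an identifiable data set.

**Theorem 2.** *Let $0\le\delta\le r-3$ and $a=\delta+2$.*

*(a) If $M$ identifies $D$ and is $\delta$-spread, then*
$$
\nu(M)\le a!\;r\Big(\frac r\ell\Big)^a.
$$

*(b) If $r\ge200a\ell$, there is a matrix $M$ with $\operatorname{spark}(M)\ge r-\delta$ that identifies a dictionary and has at least*
$$
\frac r4\Big(\frac{r}{200a\ell}\Big)^a
$$
*indispensable columns.*

The construction for (b) leaves $q^a$ possible choices for $r-1$ of the hyperplanes, where $q$ is of order $r/(a\ell)$. Each wrong choice requires the last hyperplane to contain $r$ independent points, which is one too many. The correct choice requires it to contain $r-1$ points.

**The pattern.** Assume $r\ge200a\ell$, and put
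$$
q=\Big\lfloor\frac r{100a\ell}\Big\rfloor\ge2,\qquad w=\lfloor r/2\rfloor,\qquad \rho=r-1-9a(q-1),\qquad\gamma=\ell/\rho.
$$
The labels consist of a set $R$ of size $\rho$ and $a$ disjoint *groups*. Each group is divided into $q$ *blocks* of nine labels, and one label in each block is its *leader*. There are $N=r-1+9a$ labels in all.

An *edge* is a pair of labels in the same group and in different blocks. A tuple $t\in[q]^a$ specifies one block in each group. We write $\mathbf 1=(1,\dots,1)$.

The pattern has four kinds of sets. All random subsets are uniform and independent.

1. *Anchors:* $\lceil3r/\gamma\rceil$ random $\ell$-subsets of $R$.
2. *Selectors:* for each edge, $w$ sets, each consisting of that edge and a random $(\ell-1)$-subset of $R$.
3. *Tests:* for each $t\ne\mathbf 1$, $w$ sets, each consisting of the $a$ leaders of $t$ and a random $(\ell-1)$-subset of $R$. For $t=\mathbf 1$, take only $w-1$ such sets.
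4. *Loads:* $r-w$ random $(\ell-1)$-subsets of $R$.

Let $P_t$ consist of all the loads and the tests of $t$. Thus $|P_{\mathbf 1}|=r-1$, and $|P_t|=r$ for $t\neq\mathbf 1$. Every set of the pattern has size at most $\ell+a-1\le r/2-1$.

**Lemma 2.** *With positive probability, the following all hold.*

1. *Each label of $R$ belongs to at least $2r$ anchors.*
2. *The anchors and selectors together form a $2$-thin pattern, and the whole pattern is $a$-thin.*
3. *For every $t$, each label belongs to at most $r/2$ members of $P_t$.*

*Proof.* We have $\rho\ge r-9aq\ge0.91r$. Since $a,q\ge2$, it follows that
$$
aq\gamma\le\tfrac1{91},\qquad q\gamma\le\tfrac1{182},\qquad\gamma\le\tfrac1{364}.
$$
A label of $R$ belongs to at least $3r$ anchors in expectation. It violates claim 1 with probability at most $e^{-r/6}$.

All sets have size at most $r/2$. For claims 2 and 3, it therefore suffices to bound the following counts by $r/2$:

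- the degree of a pair among the anchors and selectors;
- the degree of an $a$-set in the whole pattern;
- the degree of a label within $P_t$.

If the labels concerned avoid $R$, all the sets counted come from a single edge or a single tuple. The count is then at most $w$.

Suppose instead that they meet $R$. A random subset contains $b$ given labels of $R$ with probability at most $\gamma^b$. There are at most $4r/\gamma$ anchors, at most $41aq^2$ edges, and at most $9q$ edges through any label. The first count thus has expectation at most
$$
4r\gamma+41aq^2w\gamma^2+9qw\gamma\le r/20.
$$
If an $a$-set has $b\ge1$ labels in $R$, its other labels are leaders of at most $q^b$ tuples. It also contains a pair meeting $R$. The second count thus has expectation at most
$$
r/20+w(q\gamma)^b+r\gamma\le r/10.
$$
The third count has expectation at most $r\gamma\le r/10$. Each count therefore exceeds $r/2$ with probability at most $(e/5)^{r/2}\le e^{-r/6}$.

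Put $L=\binom Na$. Since $N\le2r$ and $a\le r/200$, we have $L\le(2er/a)^a\le e^{r/25}$. Also $\binom N2\le L$ and $q^a\le L$, so we have considered at most $3rL$ bad events. Their total probability is at most $3re^{r/25-r/6}$, which is less than $1$ because $r\ge400$. ∎

*Proof of Theorem 2(b).* Fix a pattern as in Lemma 2. For each $t$, let $K_t$ be the set of the $r-1$ labels outside the blocks of $t$. Adjoin the sets $K_t$ to the pattern and take a generic realization. Let $y_t$ be the point that realizes $K_t$; it spans the line $\bigcap_{j\in K_t}H_j$.

The matrix $M$ consists of the points that realize the original pattern, without the $y_t$. We give these points the same names as their sets. By Corollary 1, $\operatorname{spark}(M)\ge r-a+2=r-\delta$.

*Step 1: any $r$ points of $P_t\cup\{y_t\}$ are independent.* We check (2) for a subfamily $Q$ of size at most $r$. The inequality is clear if $Q=\{y_t\}$ or if the members of $Q$ have no common label. Otherwise, claim 3 of Lemma 2 gives $|Q|\le r/2+1$, and there are at most $r/2-1$ common labels. So (2) holds.

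*Step 2: some dictionary fits $M$.* The members of $P_t$ have exactly $\ell-1$ labels in $K_t$. Every other column has at least $\ell$. This is clear for anchors. A selector has at least one end of its edge in $K_t$, and a test of $t'\ne t$ has at least one leader in $K_t$.

By Step 1, $\operatorname{span}(P_{\mathbf 1})$ is a hyperplane that does not contain $y_{\mathbf 1}$. Together with the hyperplanes $H_j$ for $j\in K_{\mathbf 1}$, it defines a dictionary $D$ that fits $M$.

*Step 3: no other dictionary fits $M$.* Let $D'$ fit $M$. Call a label $j$ *omitted* if $H_j$ is not a hyperplane of $D'$. Call a hyperplane of $D'$ *new* if it is none of the $H_j$. Suppose that $\sigma_0$ labels of $R$ and $9+\sigma_g$ labels of group $g$ are omitted, where $\sigma_g$ may be negative for $g\ge1$. As $D'$ has $r$ hyperplanes, the number of new ones is
$$
u=1+\sigma_0+\sum_{g=1}^a\sigma_g. \tag{3}
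$$

Let $f_g$ be the number of edges of group $g$ with both ends omitted. Every selector of such an edge lies on a new hyperplane. An anchor lies on at least as many new hyperplanes as it has omitted labels. On the other hand, by Corollary 1, a new hyperplane contains at most $r-1$ anchors and selectors in total. Counting incidences gives
$$
2r\sigma_0+w\sum_{g=1}^af_g\le u(r-1). \tag{4}
$$

If $\sigma_g\ge1$, each omitted label of group $g$ forms an edge with at least $\sigma_g$ other omitted labels. Hence $f_g\ge\sigma_g(9+\sigma_g)/2\ge5\sigma_g$. Put $E=\sigma_0+\sum_{g=1}^a\max(\sigma_g,0)$. Since $5w\ge2r$, relations (3) and (4) give
$$
2rE\le(1+E)(r-1),
$$
which forces $E=0$.

A load has only $\ell-1$ labels, so $u\ge1$. By (3), it follows that $u=1$ and that every $\sigma_g$ is zero. Thus exactly nine labels of each group are omitted, and none of $R$.

If the nine omitted labels of some group did not form a block, they would span at least eight edges. This contradicts (4), since $8w>r-1$. The labels that are not omitted therefore form a set $K_t$.

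The single new hyperplane must contain $P_t$. By Step 1, this is impossible for $t\ne\mathbf 1$, and for $t=\mathbf 1$ it determines the hyperplane. Hence $D'=D$.

*Step 4: the tests of every $t\ne\mathbf 1$ are indispensable.* Let $x$ be such a test. By Step 1, $\operatorname{span}(P_t\setminus\{x\})$ is a hyperplane that contains neither $y_t$ nor $x$. Together with the $H_j$ for $j\in K_t$, it defines a dictionary. That dictionary fits every column except $x$, so it differs from $D$.

The number of these tests is $w(q^a-1)\ge rq^a/4$, and $q\ge r/(200a\ell)$. ∎

*Proof of Theorem 2(a).* Let $X\subseteq M$ be a minimal identifying subset. For each $x\in X$, there is a dictionary $D_x$ that fits $X\setminus\{x\}$ but not $x$.

For $1\le c\le a$, let $n_c$ be the largest number of points of $X$ in a subspace that has codimension $c$ in $\mathbb R^r$ and lies in a hyperplane of $D$. Since $X$ is $\delta$-spread, $n_a\le r-a$.

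Let $V$ be such a subspace with $c<a$, and let $x\in X\cap V$. If $s$ hyperplanes of $D_x$ contain $V$, then $s\le c$ and $s\le\ell-1$. Hence
$$
\ell-s\ge\frac{\ell}{s+1}\ge\frac{\ell}{c+1}.
$$
Every other point of $X\cap V$ lies on at least $\ell-s$ of the remaining hyperplanes of $D_x$. Each of these meets $V$ in a subspace of codimension $c+1$. Therefore $(|X\cap V|-1)(\ell-s)\le rn_{c+1}$. Since $(c+1)r/\ell\ge2$, this yields
$$
n_c+1\le\frac{(c+1)r}{\ell}\,(n_{c+1}+1).
$$
Iterating gives $n_1\le a!\,r(r/\ell)^{a-1}$. Finally, counting incidences with the hyperplanes of $D$ gives $\ell|X|\le rn_1$. ∎

**Tightness of Theorem 2.** For fixed $\delta$, the two bounds agree up to a constant factor when $\ell\le r/(200a)$. For larger $\ell$, part (a) and the inequality $\nu(M)\ge r$ show that every identifiable $\delta$-spread data set has $\nu(M)=\Theta(r)$.

For $\delta=0$, the order $r^3/\ell^2$ of [5] is thus unavoidable in the worst case, whatever criterion is used. For $\ell=1$, lowering the spark from $r$ to $r-1$ raises the requirement from $r^3$ to $r^4$.

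Part (b) also allows $\delta$ to grow. Taking $\ell=1$, $r\ge800$ and $a=\lfloor r/400\rfloor$ gives exponentially many indispensable samples with spark greater than $0.99r$.

### 3.4 Identifiability without a spark condition

Let $\nu^*(r,k)$ be the largest value of $\nu(M)$ over all matrices that identify a dictionary. We first extend Example 1, using the lattice of Chung and Yao [4].

Let $p\ge2$, and take $2p-1$ hyperplanes $H_j=h_j^\perp$ in $\mathbb R^p$ such that any $p$ normals are independent. For each $S\subset[2p-1]$ of size $p-1$, let $x_S$ span $\bigcap_{j\in S}H_j$. Let $D_S$ be the dictionary with hyperplanes $H_j$, $j\notin S$. Fix one such set $S_0$.

**Lemma 3.** *At sparsity $p-1$, the dictionary $D_S$ fits $x_{S'}$ if and only if $S'\ne S$. The set $X_0=\{x_S:S\ne S_0\}$ identifies $D_{S_0}$, and all its $\binom{2p-1}p-1$ points are indispensable.*

*Proof.* The form $F_S(x)=\prod_{j\notin S}h_j^Tx$ vanishes at $x_{S'}$ exactly when $S'\ne S$. This proves the first claim and shows that the $F_S$ are independent. There are $\binom{2p-1}p$ of them, so they form a basis of the forms of degree $p$.

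Consequently, every form of degree $p$ that vanishes on $X_0$ is a multiple of $F_{S_0}$. Apply this to the product of the coordinates in any dictionary fitting $X_0$. By unique factorization, that dictionary is $D_{S_0}$. Finally, $D_S$ fits $X_0\setminus\{x_S\}$. ∎

**Theorem 3.** *For $3\le k<r$,*
$$
\max\left\{\binom{2k-3}{k-1},\ \Big(\Big\lfloor\frac r{k+1}\Big\rfloor-1\Big)^{\lceil k/2\rceil}\right\}-1
\ \le\ \nu^*(r,k)\ \le\ \binom{r+k}{k+1}-\binom r{k+1}.
$$
*In particular, $\log\nu^*(r,k)=\Theta(k\log(2r/k))$. The upper bound is attained for $k=r-1$.*

*Proof.* A dictionary fits $x$ exactly when all products of $k+1$ distinct coordinates of $x$ in that dictionary vanish.

*Upper bound.* Let $X$ be a minimal set identifying $D$. For each $x\in X$, some dictionary fits $X\setminus\{x\}$ but not $x$. Hence some form of degree $k+1$ vanishes on $X\setminus\{x\}$ but not at $x$. Evaluation therefore maps the $\binom{r+k}{k+1}$-dimensional space of these forms onto $\mathbb R^X$. Its kernel contains the $\binom r{k+1}$ squarefree monomials in the coordinates of $D$, which proves the bound. Lemma 3 with $p=r$ gives equality for $k=r-1$.

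For the lower bounds we use two facts. First, infinite data sets may be used. Any set $X$ has a finite subset $M$ on which the same forms of degree $k+1$ vanish. If $X$ identifies a dictionary, then so does $M$, and $\nu(M)\ge\nu(X)$.

Second, if a dictionary fits an entire subspace, that subspace lies in the span of $k$ atoms. This is because a real vector space is not a finite union of proper subspaces.

*First lower bound.* Write $\mathbb R^r=V\oplus\operatorname{span}(u_1,\dots,u_{\ell+1})$ with $\dim V=k-1$, and apply Lemma 3 in $V$. Let $X$ be the union of the subspaces
$$
V+\mathbb Ru_i\qquad\text{and}\qquad\operatorname{span}(x_S,u_i,u_j),\qquad S\ne S_0,\ i\ne j.
$$
Let $\widehat D_S$ be $D_S$ extended by the atoms $u_i$. Then $\widehat D_{S_0}$ fits $X$.

Suppose $D'$ fits $X$. Each $V+\mathbb Ru_i$ has dimension $k$, so it is spanned by atoms of $D'$. The same is then true of their intersection $V$. Hence $D'$ consists of a dictionary $D'_V$ of $V$ and atoms $u_i+v_i$ with $v_i\in V$.

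Any $k$ atoms whose span contains $x_S,u_i,u_j$ must include $u_i+v_i$ and $u_j+v_j$. At most $k-2$ of them lie in $V$, and the span of those contains both $x_S$ and $v_i$. Thus $x_S$ and $v_i$ lie on a common hyperplane of $D'_V$. Lemma 3 now gives $D'_V=D_{S_0}$.

Each hyperplane $H_b$ of $D_{S_0}$ contains a point $x_S$ that lies on no other hyperplane of $D_{S_0}$: obtain $S$ by replacing one element of $S_0$ with $b$. Hence $v_i$ lies on all hyperplanes of $D_{S_0}$, and $v_i=0$. So $X$ identifies $\widehat D_{S_0}$.

For each $S\ne S_0$, an identifying subset must contain a point that $\widehat D_S$ does not fit. The $V$-component of such a point is a nonzero multiple of $x_S$. These points are therefore distinct, and $\nu(X)\ge\binom{2k-3}{k-1}-1$.

*Second lower bound.* Put $a=\lceil k/2\rceil$ and $q=\lfloor r/(k+1)\rfloor-1$. We may assume $q\ge2$. Since $2aq\le r-k-1$, we can write $\mathbb R^r$ as a direct sum of planes $V_{g,i}$, for $g\in[a]$ and $i\in[q]$, and at least $k+1$ lines.

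Include in the data every $k$-dimensional sum of these summands. Each summand is an intersection of such sums. The dictionaries that fit these data are therefore exactly those with one atom on each line and two atoms in each plane.

In each $V_{g,i}$, fix pairwise independent vectors $x_{g,i},y_{g,i},z_{g,i}$. Call such a vector *chosen* if it is parallel to an atom. At most two vectors per plane are chosen.

Given $b\le a$ of these vectors from distinct planes, form their sum and add generators of $k+1-2b$ distinct lines. The number of nonzero coordinates of the resulting point is $k+1$ minus the number of chosen vectors among the $b$. Including this point in the data thus imposes the clause that at least one of the $b$ vectors is chosen. We impose the clauses
$$
x_{g,1},\qquad z_{g,i}\vee x_{g,i+1}\ \ (i<q),\qquad z_{g,q}\qquad\text{for all }g\in[a], \tag{5}
$$
$$
y_{1,t_1}\vee\dots\vee y_{a,t_a}\qquad\text{for all }t\in[q]^a\setminus\{\mathbf 1\}. \tag{6}
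$$

For $t\in[q]^a$, let $D_t$ be the dictionary whose atoms in $V_{g,i}$ are $x,y$ if $i<t_g$, are $x,z$ if $i=t_g$, and are $y,z$ if $i>t_g$. It satisfies (5), and every clause of (6) other than the one indexed by $t$. In particular, $D_{\mathbf 1}$ fits all the data.

Conversely, take any dictionary that fits the data, and let $Y_g$ be the set of indices $i$ for which $y_{g,i}$ is not chosen. By (5), there is a first $i$ for which $z_{g,i}$ is chosen, and then $x_{g,i}$ is chosen too. So every $Y_g$ is nonempty. By (6), $Y_1\times\dots\times Y_a\subseteq\{\mathbf 1\}$, so every $Y_g$ equals $\{1\}$.

Thus $x_{g,1}$ and $z_{g,1}$ are chosen, and $y_{g,i}$ is chosen for $i\ge2$. Descending from $i=q$, the clauses (5) force every $z_{g,i}$ to be chosen. The dictionary is therefore $D_{\mathbf 1}$. The dictionaries $D_t$ show that all $q^a-1$ points encoding (6) are indispensable.

Finally, the estimate of $\log\nu^*$ follows from the first lower bound when $r<3(k+1)$, from the second otherwise, and from $\binom{r+k}{k+1}\le(2er/(k+1))^{k+1}$. ∎

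## 4 Conclusion and further work

The Cohen–Gillis threshold is asymptotically sharp for all $\ell<r/2$, and nonnegativity does not improve it asymptotically for $\ell<r/4$. Their sample count is the case $\delta=0$ of the order $r^{3+\delta}/\ell^{2+\delta}$, which describes the worst case for data of spark at least $r-\delta$. Without a spark condition, no bound polynomial in $r$ and $k$ is possible. These are worst-case statements, and random data can be identifiable from far fewer samples [14].

Two gaps remain. For $\ell\ge2$, we proved that (1) is sharp to the last sample only under the arithmetic assumptions of Theorem 1(a). Other cases would follow from further $2$-thin patterns. For fixed $k$, Theorem 3 places $\nu^*(r,k)$ between the orders $r^{\lceil k/2\rceil}$ and $r^k$, and we do not know the exact exponent.
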